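\documentclass{article}
\usepackage{natbib,fullpage,amsmath,amssymb,amsthm,enumitem,mdframed,hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Exa}{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Z}{{\sf Z}}
\newcommand{\D}{{\cal D}}
\newcommand{\G}{{\cal G}}
\newcommand{\W}{{\cal W}}
\newcommand{\N}{{\cal N}}
\newcommand{\tmu}{\tilde{\mu}}
\newcommand{\ps}{\theta_{PS}}
\newcommand{\Eiso}{{\cal E}_{\rm iso}}
\newcommand{\Enet}{{\cal E}_{\rm net}}

\title{Performative Prediction before the Agents Adapt:\\ Sublinear Sample Complexity with Stateful Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many samples are needed to find a performatively stable model when the data come from a population of stateful agents, each of whom revises its state about once every $\tau$ samples. Stochastic approximation (SA) needs order $\tau$ samples, the time it takes the population to react. We show that any fixed accuracy can be reached polynomially sooner, while the fraction of agents who have reacted at all tends to zero. We have three main results. First, for agents who adapt by gradient ascent, an SA algorithm with signed minibatch weights reaches error $\delta$ with $\delta^{-2}+((K\tau)^K/\delta)^{2/(2K+1)}$ samples, up to logarithmic and conditioning factors. Here $K$ is the number of revisions that bring one agent within $\delta$ of its best response. Second, we prove a matching lower bound for all learners. Third, sublinear learning remains possible when the agents interact on an unknown bounded-degree network and revise at unknown rates. Over an explicit range of contraction factors, the minimax error after $\tau^a$ samples is then $(1-a)^{\chi+o(1)}$ as $a\uparrow1$, where the exact exponent $\chi$ is determined by the speed of a branching random walk.
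\end{abstract}

\section{Introduction}
A model that makes decisions about people changes the data on which its successors are trained. Borrowers, for instance, rearrange their finances in response to a credit score. \citet{perdomo2020performative} formalized this feedback through the \emph{performative prediction} problem
\begin{equation}\label{eq:perf}
\min_{\theta\in\RR^d}~V(\theta)=\EE_{z\sim\D(\theta)}[\ell(\theta;z)],
\end{equation}
where $\D(\theta)$ is the data distribution after the population has adapted to the model $\theta$. The usual target is a \emph{performatively stable} model $\ps$, which minimizes the expected loss on the distribution that it induces. With independent samples from $\D(\theta)$, stochastic gradient methods reach mean squared error ${\cal O}(1/n)$ after $n$ samples \citep{mendler2020stochastic,drusvyatskiy2023stochastic}.

Adaptation takes time, so such samples are rarely available. \citet{li2022state} modeled the data as a Markov chain controlled by the learner, and proved that stochastic approximation (SA) retains the ${\cal O}(1/n)$ rate, with a constant that grows with the mixing time. Their motivating example is a population of $m$ agents. At each step a random fraction $p$ of the agents take one gradient step towards their best responses, and the learner polls one agent. An agent therefore moves once every $\tau=1/p$ samples on average. This time scale is long in a large population: it is about $3700$ in their credit scoring experiment.

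Li and Wai asked for the sample complexity of learning from stateful agents. For their population model, the central issue is the dependence on $\tau$. During the first $n$ steps, at most a fraction $n/\tau$ of the agents even notice the learner. It is therefore natural to ask: \emph{must the learner wait for the population to react? If not, how early can it know where the population will settle?} Our contributions are as follows.
\begin{itemize}[leftmargin=6mm]
\item We give an SA algorithm whose minibatch weights extrapolate the early response of the population. In the model of Li and Wai with bounded data, it reaches any fixed accuracy with ${\cal O}(\tau^{2K/(2K+1)})$ samples, where $K$ depends on the accuracy and not on $\tau$. It needs no agent identities, no parametric model of the response, and no resets.
\item We show that no learner does better. With $n=\tau^a$ samples, the minimax error is a staircase in $a$, determined up to absolute constants, with steps at $a=2/3,\,4/5,\,6/7,\ldots$. For agents who jump directly to their best responses, the sample complexity is $\delta^{-2}+(\tau/\delta)^{2/3}$, up to logarithmic and conditioning factors.
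\item We extend sublinear learning to agents who influence each other through an unknown network and revise at unknown, unequal rates. Interaction makes the error decay polynomially, rather than exponentially, in $1/(1-a)$. We determine the exact exponent when the contraction factor of a revision is not too small.
\end{itemize}
\S\ref{sec:model} describes the model and the algorithm, \S\ref{sec:result} states the results, and \S\ref{sec:outline} outlines the proofs, which are completed in the appendix.

\paragraph{Related Works}
Stateful performative prediction was introduced by \citet{brown2022performative}. \citet{ray2022decision} studied geometrically decaying responses, and hold each model fixed until the population has mixed. For more general controlled chains, \citet{che2024stochastic} proved a mean squared error of order $\tau_{\rm mix}\log^2 n/n$. Linear dependence on the mixing time is unavoidable for arbitrary Markovian data \citep{duchi2012ergodic,nagaraj2020least}. Our results show that these lower bounds do not extend to asynchronous populations. \citet{farina2026stability} allow arbitrary stateful responses, with a guarantee that concerns a mixture of models and the distributions met during training. Our target is an equilibrium that the population never approaches during training.

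The idea of predicting the long-run response instead of waiting for it appears in \citet{izzo2022learn}. They assume a known parametric family and smooth dynamics for its parameter, and prove convergence to approximate stationary points of \eqref{eq:perf}. Parametric extrapolation is also used for long-term effects in online experiments \citep{hohnhold2015focusing}, and \citet{hardt2026retraining} recovers the stable point of an affine model from two retraining steps. We are not aware of an earlier sample bound for $\ps$ that is sublinear in $\tau$, or of a matching lower bound.

Our techniques have several precedents. Extrapolation with alternating weights goes back to \citet{good1956number}, and \citet{kong2018estimating} obtained accuracy-dependent sublinear exponents in a high-dimensional regression problem. For networks we use the expansion of \citet{wild1951boltzmann} from kinetic theory, and the law of large numbers for the maximum of a branching random walk \citep{biggins1977chernoff}. \citet{devroye1987branching} used the latter to analyze random search trees.

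\paragraph{Notations}
The norm $\|\cdot\|$ is Euclidean, $W_1$ is the associated Wasserstein distance, and $\|f\|_\infty=\sup_x\|f(x)\|$. Gradients of $\ell$ are taken in $\theta$. The variance of a random vector $X$ is $\EE\|X-\EE X\|^2$. For discrete laws, ${\sf H}^2(\nu,\nu')=\frac12\sum_z(\sqrt{\nu(z)}-\sqrt{\nu'(z)})^2$. All maps are measurable, and $0^0=1$.

\section{Performative Prediction with an Asynchronous Population}\label{sec:model}
Let $\Z$ be a compact subset of a Euclidean space, with diameter at most $R$. The population has a state $x=(x_1,\ldots,x_m)\in\Z^m$, with an arbitrary initial value. Agent $i$ has a revision map $T_i(\theta;\cdot):\Z^m\to\Z$ and a revision probability $\beta_i\in(0,1]$. Each time step proceeds as follows.
\begin{enumerate}[leftmargin=8mm,itemsep=0pt]
\item The learner deploys a model $\theta$.
\item A uniformly random set of $pm$ agents becomes aware of it. Each aware agent $i$, independently with probability $\beta_i$, replaces $x_i$ by $T_i(\theta;x)$. These revisions are simultaneous.
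\item A uniformly random agent $i$ is polled, and the learner receives only its report $z\sim O(x_i,\cdot)$. Here $O$ is a Markov kernel on $\Z$; exact reporting, $z=x_i$, is a special case.
\end{enumerate}
Fresh randomness is used at every step. To avoid rounding, we take $pm$ and $\tau=1/p\geq2$ to be integers. We write $x^t$ for the state after $t$ steps, and call the sequence of sets of revising agents the \emph{schedule}.

Under the assumptions in \S\ref{sec:result}, the equations $x_i=T_i(\theta;x)$ have a unique solution $x^\star(\theta)$. We define
\[
\D(\theta)=\frac1m\sum_{i=1}^mO(x_i^\star(\theta),\cdot),\qquad \bar g(\theta)=\EE_{z\sim\D(\theta)}[\nabla\ell(\theta;z)].
\]
The stable model $\ps$ is the zero of $\bar g$. Our algorithm estimates $\bar g(\theta)$ by a minibatch gradient in which some samples receive negative weight.

\begin{mdframed}
\underline{\textbf{Algorithm 1: Extrapolated SA}}\smallskip

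\noindent\textbf{Input}: $\theta_0$, step sizes $\gamma_1,\ldots,\gamma_J$, gains $u_1,\ldots,u_K>0$, integers $h,M\geq1$.\smallskip

\noindent Set $B=Kh+M$, and define weights $w_1,\ldots,w_B$ by the polynomial identity
\begin{equation}\label{eq:weights}
W(y):=\sum_{t=1}^Bw_ty^t=\frac{y+y^2+\cdots+y^M}{M}\prod_{k=1}^K\big(1+u_k(y^h-1)\big).
\end{equation}
\textbf{For} rounds $j=1,\ldots,J$: deploy $\theta_{j-1}$ for $B$ steps, receive $z_1,\ldots,z_B$, and set
\[
\hat g=\sum_{t=1}^Bw_t\nabla\ell(\theta_{j-1};z_t),\qquad\theta_j=\theta_{j-1}-\gamma_j\hat g.
\]
\textbf{Output}: $\theta_J$, after $JB$ samples.
\end{mdframed}

Each round starts from the population state left by the previous one. The weights sum to $W(1)=1$. A single gain $u_1=1$ gives the familiar method of waiting for $h$ steps and then averaging. Gains above one amplify the change observed during a short window.

\subsection{Examples of Stateful Populations}
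\begin{Exa}[Adapted Best Response]\label{ex:grad}
Let $\Z$ be convex, and let agent $i$ have a utility $U_i(\cdot;\theta)$ that is $\mu_U$-strongly concave and $L_U$-smooth. With a response rate $\alpha\leq1/L_U$, set
\[
T_i(\theta;x)={\rm Proj}_{\Z}\big(x_i+\alpha\nabla_{x_i}U_i(x_i;\theta)\big).
\]
This map contracts $x_i$ towards the best response by the factor $q=1-\alpha\mu_U$. With $\beta_i=1$ and exact reports, it gives Example~1 of \citet{li2022state} on a bounded sample space. Their default experiment with quadratic costs has $q=1/2$. When $q=0$, an aware agent best responds at once. This is a finite-population version of the geometric decay model of \citet{brown2022performative} and \citet{ray2022decision}. \hfill$\square$
\end{Exa}

\begin{Exa}[Peer Effects]
Let $\Z$ be convex. Suppose that agent $i$ balances a private target $b_i(\theta)\in\Z$ against the behavior of a set $\N_i$ of peers:
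\[
T_i(\theta;x)=(1-q)\,b_i(\theta)+\frac{q}{|\N_i|}\sum_{j\in\N_i}x_j.
\]
The equilibrium then depends on arbitrarily long chains of influence. Our assumptions also allow nonlinear rules of this kind. \hfill$\square$
\end{Exa}

\section{Main Results}\label{sec:result}
The first two assumptions are standard in performative prediction.
\begin{assumption}\label{ass:loss}
Each $\ell(\cdot;z)$ is $\mu$-strongly convex, and $\|\nabla\ell(\theta;z)-\nabla\ell(\theta';z')\|\leq L(\|\theta-\theta'\|+\|z-z'\|)$, where $0<\mu\leq L$.
\end{assumption}
\begin{assumption}\label{ass:sens}
$W_1(\D(\theta),\D(\theta'))\leq\epsilon\|\theta-\theta'\|$ for all $\theta,\theta'$, and $\tmu:=\mu-L\epsilon>0$.
\end{assumption}
The third says that revisions are local and contractive.
\begin{assumption}\label{ass:pop}
Each agent $i$ reads a nonempty set $\N_i$ of at most $\Delta$ agents, possibly including itself, and is read by at most $\Delta$ other agents. There are $q\in[0,1)$ and $\beta\in(0,1]$ such that $\beta_i\geq\beta$ and
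\[
\|T_i(\theta;x)-T_i(\theta;x')\|\leq q\max_{j\in\N_i}\|x_j-x_j'\|,\qquad\forall~i,\theta,x,x'.
\]
Moreover, $W_1(O(z,\cdot),O(z',\cdot))\leq\|z-z'\|$ for all $z,z'\in\Z$.
\end{assumption}
Banach's fixed point theorem now gives $x^\star(\theta)$. No continuity of $T_i$ in $\theta$ is required. We call the agents \emph{isolated} if $\N_i=\{i\}$ and $\beta_i=1$ for every $i$, as in the model of Li and Wai.

A learner knows $\ell$, $\Z$, $m$, $\tau$ and the constants in the assumptions. It does not know the maps $T_i$, the sets $\N_i$, the probabilities $\beta_i$, the kernel $O$ or the initial state. It may choose its deployments by any adaptive, randomized rule, and it outputs $\hat\theta$ after $n$ steps. We measure the minimax error in units of $\Lambda:=LR/\tmu$:
\[
\Enet(n)=\inf_{\rm learners}~\sup_{\rm instances}~\frac{(\EE\|\hat\theta-\ps\|^2)^{1/2}}{\Lambda}.
\]
The supremum is over all instances satisfying Assumptions~\ref{ass:loss}--\ref{ass:pop} with the given constants and the given $\tau$. Restricting it to isolated agents defines $\Eiso(n)$.

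\begin{mdframed}
\begin{Theorem}[Isolated agents]\label{th:iso}
Let $0<\delta\leq\min\{1/2,\tmu/\mu\}$, and set
\begin{equation}\label{eq:nstar}
K=\min\{k\geq1:q^k\leq\delta\},\qquad n_\star=\Big(\frac{(K\tau)^K}{\delta}\Big)^{\frac{2}{2K+1}},\qquad\Gamma=\frac{L^2}{\tmu^2}\ln^2\frac1\delta.
\end{equation}
\begin{enumerate}[label={\sf(\roman*)},leftmargin=8mm]
\item Algorithm 1 achieves $\EE\|\theta_J-\ps\|^2\leq(7\delta\Lambda)^2$ with at most $\delta^{-2}+C\,\Gamma n_\star$ samples, where $C$ is an absolute constant.
\item Let $\bar q=q$ if $q>0$, and $\bar q=1$ if $q=0$. If $n\leq\max\{8\delta^{-2},\bar q\,n_\star/6\}$, then $\Eiso(n)\geq\delta/64$. This holds already for the agents of Example~\ref{ex:grad} in one dimension, with exact reports.
\end{enumerate}
\end{Theorem}
\end{mdframed}

For $q=0$ or $q\geq1/2$, the sample complexity is thus $\delta^{-2}+n_\star$, up to absolute constants in the accuracy and the sample size, and the factor $\Gamma$. That factor depends on neither $\tau$, $q$, $m$ nor the dimension. For every $q$, the exponent of $\tau$ in the two bounds is the same, and it is less than one. When the budget is written as a power of $\tau$, the factor $\Gamma$ disappears.

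\begin{Corollary}\label{cor:stair}
Fix $q\in(0,1)$ and $a\in(0,1)$ such that $a/(2-2a)$ is not an integer, and let $K_a=\lfloor a/(2-2a)\rfloor$. For all sufficiently large $\tau$,
\[
\tfrac1{128}\min\{q^{K_a},\tmu/\mu\}~\leq~\Eiso(\lfloor\tau^a\rfloor)~\leq~3\min\{q^{K_a},\tmu/\mu\}.
\]
\end{Corollary}

Ordinary SA cannot achieve these rates. Consider
\begin{equation}\label{eq:quad}
\Z=[0,R],\qquad\ell(\theta;z)=\mu\theta^2/2-L\theta z.
\end{equation}
With deterministic step sizes at most $1/\mu$, the SA iterate is a fixed convex combination of $\theta_0$ and the numbers $Lz_t/\mu$. This remains true with minibatches, lazy deployment or iterate averaging. Compare two populations started at $R$, one that never moves and one that revises by $x_i\mapsto qx_i$. Their stable models differ by $LR/\mu$, while the expected iterates differ by at most $(n/\tau)LR/\mu$. The error is therefore at least $(1-n/\tau)LR/(2\mu)$ on one of them.

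We next allow interactions and unknown rates. For $\Delta\geq2$, define $c_\Delta>1$, $q_0$ and $\chi$ by
\begin{equation}\label{eq:chi}
c_\Delta-1-\ln c_\Delta=\ln\Delta,\qquad q_0=\frac1{\Delta c_\Delta},\qquad\chi=\frac{\beta\ln(1/q)}{(\Delta-1)\,c_\Delta}.
\end{equation}
For $\Delta=2$, we have $c_\Delta\approx2.678$ and $q_0\approx0.187$. The threshold $q_0$ decreases with $\Delta$.

\begin{mdframed}
\begin{Theorem}[Interacting agents]\label{th:net}
Fix the constants in Assumptions~\ref{ass:loss}--\ref{ass:pop}, with $\Delta\geq2$ and $q\in[q_0,1)$. Let $a\in(0,1)$.
\begin{enumerate}[label={\sf(\roman*)},leftmargin=8mm]
\item If $K\geq1$ and $a>\frac{2K}{2K+1}$, then Algorithm 1 gives $\Enet(\lfloor\tau^a\rfloor)\leq3K^{-\chi}$ for all sufficiently large $\tau$.
\item For each $\eta>0$ there is $K_0$ such that, if $K\geq K_0$ and $a<\frac{2K+2}{2K+3}$, then $\Enet(\lfloor\tau^a\rfloor)\geq K^{-\chi-\eta}$ for all sufficiently large $\tau$.
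\end{enumerate}
Consequently, $\Enet(\lfloor\tau^a\rfloor)=(1-a)^{\chi+o(1)}$ when first $\tau\to\infty$ and then $a\uparrow1$.
\end{Theorem}
\end{mdframed}

A population with $q<q_0$ also satisfies Assumption~\ref{ass:pop} with $q_0$. Hence every fixed accuracy can be reached with a sublinear power of $\tau$ for all $q<1$. Interaction does have a cost. As $\delta\to0$, the optimal exponent of $\tau$ is $1-\Theta(1/\ln(1/\delta))$ for isolated agents with $q>0$, and $1-\delta^{1/\chi+o(1)}$ in Theorem~\ref{th:net}.

\paragraph{On the Performative Optimum}
Li and Wai left open how to reach an optimum of \eqref{eq:perf} with stateful agents. Our weights can be applied to loss values as well as gradients, and so the sublinear dependence on $\tau$ carries over to that goal.

\begin{Corollary}\label{cor:opt}
Fix a compact set $\Theta$ and a continuous, possibly non-convex loss on $\Theta\times\Z$ that is $L$-Lipschitz in $z$. Let Assumption~\ref{ass:pop} hold, and let $\D$ be $\epsilon$-Lipschitz in $W_1$ for an arbitrary finite $\epsilon$. Put $b_K=q^K$ for isolated agents with $q>0$, or $b_K=K^{-\chi}$ when $\Delta\geq2$ and $q\geq q_0$. If $K\geq1$, $\frac{2K}{2K+1}<a<1$ and $\tau$ is sufficiently large, then $\lfloor\tau^a\rfloor$ samples suffice to find $\hat\theta$ with $\EE V(\hat\theta)-\min_\Theta V\leq3LR\,b_K$.
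\end{Corollary}
The proof searches a grid, so the required size of $\tau$ can be exponential in $d$.

\section{Proof Outline of Theorems~\ref{th:iso} and~\ref{th:net}}\label{sec:outline}
Throughout, $\theta_0$ minimizes $\ell(\cdot;z^\circ)$ for some $z^\circ\in\Z$, the number of rounds $J$ is even, and
\[
\kappa=\lceil16L^2/\tmu^2\rceil,\qquad\gamma_j=\frac{4}{\tmu\,(\kappa+\max\{j-J/2,0\})}.
\]
Call the weights \emph{$({\sf b},{\sf v})$-accurate} if, for every deployed $\theta$ and every starting state of a round, $\|\EE\hat g-\bar g(\theta)\|\leq LR\,{\sf b}$ and ${\rm Var}(\hat g)\leq(LR)^2{\sf v}$. The first lemma reduces the upper bounds to the analysis of one round.

\begin{Lemma}\label{lem:sa}
We have $\|\theta_0-\ps\|\leq LR/\mu$. With $({\sf b},{\sf v})$-accurate weights,
\[
\EE\|\theta_J-\ps\|^2\leq\Lambda^2\big(e^{-J/\kappa}+4{\sf b}^2+32{\sf v}/J\big).
\]
\end{Lemma}

The variance has two sources: polling and the random schedule. The second is small because each step affects only a small fraction of the population.

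\begin{Lemma}\label{lem:var}
Let $\Xi=1$ for isolated agents and $\Xi=e^{3\Delta B/\tau}$ in general. If the range of $\phi:\Z\to\RR^d$ has diameter at most $1$, then for a fixed $\theta$, a fixed starting state and any weights,
\begin{equation}\label{eq:popvar}
{\rm Var}\Big(\sum_{t=1}^B\frac{w_t}{m}\sum_{i=1}^m\phi(x_i^t)\Big)\leq2Bp^2\|w\|_1^2\,\Xi.
\end{equation}
For the weights \eqref{eq:weights}, set $A=\prod_k(|1-u_k|+u_k)$. Then $\|w\|_1\leq A$, and one can take ${\sf v}=A^2\big(\frac1{2M}+2Bp^2\Xi\big)$.
\end{Lemma}

For isolated agents, the weights can perform an exact inclusion--exclusion. In expectation, they reproduce a population in which every agent has revised at least once in each of $K$ windows.

\begin{Lemma}\label{lem:iso}
Let the agents be isolated, and take $h\leq\tau$, $M=Kh$ and $u_k=1/(1-(1-p)^h)$ for all $k$. The weights are $({\sf b},{\sf v})$-accurate with ${\sf b}=q^K$ and ${\sf v}=(9\tau/h)^{2K}/(2Kh)$.
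\end{Lemma}

The bias does not depend on $h$, and the variance is small once $h^{2K+1}\gg\tau^{2K}$. This explains the exponent in Theorem~\ref{th:iso}.

On a network, it is not enough for the polled agent to have revised. Its neighbors must have revised before it, and their neighbors before them. Fix $\theta$, and let $S_Ex$ be the state after the agents in $E$ revise, with $S_i=S_{\{i\}}$. Let $P$ be the one-step transition operator of the population, and define
\begin{equation}\label{eq:wild}
\G f=\sum_{i=1}^m\beta_i(f\circ S_i-f),\qquad r_k=1+(k-1)(\Delta-1),\qquad\W_K=\prod_{k=1}^K\Big(I+\frac{\G}{r_k}\Big),
\end{equation}
with $\W_0=I$. The functions $\W_Kf$ play the role of the terms in Wild's expansion. They involve only $K$ powers of $\G$, yet they converge to the equilibrium value.

\begin{Lemma}\label{lem:wild}
Let $\Delta\geq2$ and $q\geq q_0$. If $f$ depends on one coordinate and is $L$-Lipschitz in it, then $\|\W_Kf-f(x^\star(\theta))\|_\infty\leq LR\,K^{-\chi}$ for every $K\geq1$.
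\end{Lemma}

The same $K$ powers describe the population over short times, uniformly in the network.

\begin{Lemma}\label{lem:taylor}
If $f$ depends on one coordinate and $t\leq\tau$, then
\[
\Big\|P^tf-\sum_{k=0}^K\binom tkp^k\G^kf\Big\|_\infty\leq C_{K,\Delta}\Big(\big(t/\tau\big)^{K+1}+1/\tau\Big)\|f\|_\infty,
\]
where $C_{K,\Delta}$ depends only on $K$ and $\Delta$.
\end{Lemma}

With gains $u_k=\tau/(hr_k)$, the operator $W(P)$ therefore approximates $\W_K$. This gives Theorem~\ref{th:net}{\sf(i)}.

Both lower bounds use the following form of Le Cam's method. Consider two instances with the same $\ell,\Z,m,\tau$ and $\beta_1,\ldots,\beta_m$, and with finitely supported report laws. A schedule $\omega$ and a sequence of deployments determine the state, and hence the law $\nu_t^0$ or $\nu_t^1$ of the $t$th report. Let $\eta_t(\omega)$ bound ${\sf H}^2(\nu_t^0,\nu_t^1)$ for all sequences of deployments.

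\begin{Lemma}\label{lem:lecam}
Suppose that $\PP(\sum_{t\leq n}\eta_t(\omega)\leq1/2)\geq1/2$. Then every learner has root mean squared error at least $\|\ps^1-\ps^0\|/8$ on one of the two instances.
\end{Lemma}

For isolated agents, we use two populations that differ only from an agent's $K$th revision onwards. For networks, we build a cascade that has a substantial effect at equilibrium, but whose first $K$ Wild terms are smaller than any inverse power of $K$. A second network counts revisions and reproduces those $K$ terms exactly, while having no effect at equilibrium. The terms are so small that this can be done with contractive maps.

\medskip
\noindent\textbf{Conclusions \& Limitations}~~~
A learner can locate the performatively stable model of an asynchronous population before almost any of its members react. We have found the optimal exponent of $\tau$ for isolated agents, and its asymptotics at high accuracy for networks.

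There are several limitations. The saving over $\tau$ is about $\tau^{1/(2K+1)}$, so it is substantial only when agents settle in few revisions or $\tau$ is very large. Theorem~\ref{th:iso} uses the exact value of $p$, and we do not know how much of the factor $\Gamma$ is necessary. Theorem~\ref{th:net} needs only a range for the revision rates, but it is asymptotic, and the exact exponent for $q<q_0$ remains open. We have not tested the algorithm numerically.

\begin{thebibliography}{99}\small
\bibitem[Biggins(1977)]{biggins1977chernoff} J.~D. Biggins. Chernoff's theorem in the branching random walk. \emph{Journal of Applied Probability}, 14, 1977.
\bibitem[Brown et~al.(2022)]{brown2022performative} G.~Brown, S.~Hod, and I.~Kalemaj. Performative prediction in a stateful world. In \emph{AISTATS}, 2022.
\bibitem[Che et~al.(2024)]{che2024stochastic} E.~Che, J.~Dong, and X.~T. Tong. Stochastic gradient descent with adaptive data. arXiv:2410.01195, 2024.
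\bibitem[Devroye(1987)]{devroye1987branching} L.~Devroye. Branching processes in the analysis of the heights of trees. \emph{Acta Informatica}, 24, 1987.
\bibitem[Drusvyatskiy and Xiao(2023)]{drusvyatskiy2023stochastic} D.~Drusvyatskiy and L.~Xiao. Stochastic optimization with decision-dependent distributions. \emph{Mathematics of Operations Research}, 48, 2023.
\bibitem[Duchi et~al.(2012)]{duchi2012ergodic} J.~C. Duchi, A.~Agarwal, M.~Johansson, and M.~I. Jordan. Ergodic mirror descent. \emph{SIAM Journal on Optimization}, 22, 2012.
\bibitem[Farina and Perdomo(2026)]{farina2026stability} G.~Farina and J.~C. Perdomo. The stability of online algorithms in performative prediction. arXiv:2602.24207, 2026.
\bibitem[Good and Toulmin(1956)]{good1956number} I.~J. Good and G.~H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. \emph{Biometrika}, 43, 1956.
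\bibitem[Hardt(2026)]{hardt2026retraining} M.~Hardt. Retraining seeks stable signals. arXiv:2607.15623, 2026.
\bibitem[Hohnhold et~al.(2015)]{hohnhold2015focusing} H.~Hohnhold, D.~O'Brien, and D.~Tang. Focusing on the long-term: It's good for users and business. In \emph{KDD}, 2015.
\bibitem[Izzo et~al.(2022)]{izzo2022learn} Z.~Izzo, J.~Zou, and L.~Ying. How to learn when data gradually reacts to your model. In \emph{AISTATS}, 2022.
\bibitem[Kong and Valiant(2018)]{kong2018estimating} W.~Kong and G.~Valiant. Estimating learnability in the sublinear data regime. In \emph{NeurIPS}, 2018.
\bibitem[Li and Wai(2022)]{li2022state} Q.~Li and H.-T. Wai. State dependent performative prediction with stochastic approximation. In \emph{AISTATS}, 2022. arXiv:2110.00800.
\bibitem[Mendler-D\"unner et~al.(2020)]{mendler2020stochastic} C.~Mendler-D\"unner, J.~C. Perdomo, T.~Zrnic, and M.~Hardt. Stochastic optimization for performative prediction. In \emph{NeurIPS}, 2020.
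\bibitem[Nagaraj et~al.(2020)]{nagaraj2020least} D.~Nagaraj, X.~Wu, G.~Bresler, P.~Jain, and P.~Netrapalli. Least squares regression with Markovian data: Fundamental limits and algorithms. In \emph{NeurIPS}, 2020.
\bibitem[Perdomo et~al.(2020)]{perdomo2020performative} J.~C. Perdomo, T.~Zrnic, C.~Mendler-D\"unner, and M.~Hardt. Performative prediction. In \emph{ICML}, 2020.
\bibitem[Ray et~al.(2022)]{ray2022decision} M.~Ray, D.~Drusvyatskiy, M.~Fazel, and L.~J. Ratliff. Decision-dependent risk minimization in geometrically decaying dynamic environments. arXiv:2204.08281, 2022.
\bibitem[Wild(1951)]{wild1951boltzmann} E.~Wild. On Boltzmann's equation in the kinetic theory of gases. \emph{Proceedings of the Cambridge Philosophical Society}, 47, 1951.
\end{thebibliography}

\appendix
\section{Proofs of the Lemmas in Section~\ref{sec:outline}}
Within a round, $\theta$ is fixed and $x^0$ is the starting state. Put $g(v)=\int\nabla\ell(\theta;z)\,O(v,{\rm d}z)$ and $g_i(x)=g(x_i)$. By Assumptions~\ref{ass:loss} and~\ref{ass:pop}, $g$ is $L$-Lipschitz. We have
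\begin{equation}\label{eq:mean}
\EE\hat g=\frac1m\sum_{i}\big(W(P)g_i\big)(x^0),\qquad\bar g(\theta)=\frac1m\sum_ig_i(x^\star(\theta)).
\end{equation}
We repeatedly use the following fact. If $\xi$ counts the aware agents, or the revising agents, in a given set of size at most $r$, then
\begin{equation}\label{eq:pairs}
\EE\xi\leq rp,\qquad\EE[\xi(\xi-1)]\leq r^2p^2.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:sa}}
Assumptions~\ref{ass:loss} and~\ref{ass:sens} make $\bar g$ strongly monotone with modulus $\tmu$, and Lipschitz with constant $L(1+\epsilon)\leq2L$. In particular, it has a unique zero. Since $\|\nabla\ell(\ps;z^\circ)\|=\|\nabla\ell(\ps;z^\circ)-\bar g(\ps)\|\leq LR$, strong convexity gives $\|\theta_0-\ps\|\leq LR/\mu\leq\Lambda$.

Let $s_j=\gamma_j\tmu/2$. As $\gamma_j\leq\tmu/(4L^2)$,
\[
\|\theta-\gamma_j\bar g(\theta)-\ps\|^2\leq(1-2\gamma_j\tmu+4\gamma_j^2L^2)\|\theta-\ps\|^2\leq(1-s_j)^2\|\theta-\ps\|^2.
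\]
Given the past, $\theta_j-\ps$ thus has a mean of norm at most $(1-s_j)\|\theta_{j-1}-\ps\|+2s_j\Lambda{\sf b}$, and variance at most $4s_j^2\Lambda^2{\sf v}$. By convexity of the square, ${\sf e}_j=\EE\|\theta_j-\ps\|^2/\Lambda^2$ satisfies
\[
{\sf e}_j\leq(1-s_j){\sf e}_{j-1}+4s_j{\sf b}^2+4s_j^2{\sf v}.
\]
We claim that ${\sf e}_j\leq e^{-J/\kappa}+4{\sf b}^2+8s_j{\sf v}$ for $j\geq J/2$. At $j=J/2$, this follows by summing a geometric series, because $s_j=2/\kappa$ until then. Afterwards, $s_j=2/u$ and $s_{j-1}=2/(u-1)$ with $u=\kappa+j-J/2$, so
\[
2(1-s_j)s_{j-1}+s_j^2=\frac4u\Big(\frac{u-2}{u-1}+\frac1u\Big)\leq2s_j.
\]
The claim follows by induction. Finally, $s_J\leq4/J$. \qed

\subsection{Proof of Lemma~\ref{lem:var}}
Let $\Phi$ be the sum in \eqref{eq:popvar}. It is a function of the independent revising sets $E_1,\ldots,E_B$. The Efron--Stein inequality gives ${\rm Var}(\Phi)\leq\frac12\sum_s\EE\|\Phi-\Phi^{(s)}\|^2$, where $\Phi^{(s)}$ uses an independent copy $E_s'$ in place of $E_s$.

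Set $Y_s=E_s\cup E_s'$. For $t>s$, obtain $Y_t$ from $Y_{t-1}$ by adding the agents in $E_t$ who read a member of $Y_{t-1}$. The two trajectories agree outside $Y_B$, so $\|\Phi-\Phi^{(s)}\|\leq\|w\|_1|Y_B|/m$. We have $|Y_s|\leq2pm$, and for isolated agents the set never grows. In general, at most $\Delta|Y_{t-1}|$ new agents can join at step $t$. Hence \eqref{eq:pairs} gives
\[
\EE|Y_t|^2\leq(1+3p\Delta+p^2\Delta^2)\,\EE|Y_{t-1}|^2\leq e^{3p\Delta}\,\EE|Y_{t-1}|^2.
\]
Thus $\EE|Y_B|^2\leq4p^2m^2\Xi$, which proves \eqref{eq:popvar}.

The vector $w$ is the convolution of the uniform weights on $\{1,\ldots,M\}$ with a vector of $\ell_1$ norm at most $A$. So $\|w\|_1\leq A$ and $\sum_tw_t^2\leq A^2/M$. Given the schedule, the reports are independent, and each gradient lies in a set of diameter at most $LR$. The conditional variance of $\hat g$ is therefore at most $(LR)^2A^2/(2M)$. To bound the variance of the conditional mean, apply \eqref{eq:popvar} with $\phi=g/(LR)$. \qed

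\subsection{Proof of Lemma~\ref{lem:iso}}
Let $x_i^{(k)}$ be the state of agent $i$ after $k$ revisions in the round, so that $\|x_i^{(k)}-x_i^\star(\theta)\|\leq Rq^k$. The number of its revisions by time $t$ is binomial, with generating function $(1-p+p\zeta)^t$. Writing $\lambda=(1-p)^h$, we obtain $\EE\hat g=\frac1m\sum_i\sum_kc_k\,g(x_i^{(k)})$, where
\[
\sum_kc_k\zeta^k=W(1-p+p\zeta)=\Big(\frac{(1-p+p\zeta)^h-\lambda}{1-\lambda}\Big)^K\cdot\frac1M\sum_{t=1}^M(1-p+p\zeta)^t.
\]
The fraction raised to the power $K$ is the generating function of a binomial variable conditioned to be positive. Hence $(c_k)$ is a probability distribution supported on $k\geq K$, and the bias is at most $LRq^K$.

The inequality
\begin{equation}\label{eq:elem}
1/(1-e^{-s})\leq1+1/s,\qquad s>0,
\end{equation}
gives $1\leq u_k\leq1+\tau/h$, so $A\leq(3\tau/h)^K$. Since $B=2M=2Kh$ and $h\leq\tau$, the variance bound in Lemma~\ref{lem:var} is at most $A^2(1+8K^2)/B$. Now use $1+8K^2\leq9^K$. \qed

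\subsection{Proof of Lemma~\ref{lem:wild}}\label{app:wild}
Suppose that $f$ depends on coordinate $i$. We define a random \emph{exploration}, which maintains a set $F$ of agents and a depth for each. Initially $F=\{i\}$ and ${\rm dep}(i)=0$. At step $k$, pick at most one agent $j_k$, choosing each $j\in F$ with probability $\beta_j/r_k$. If an agent is picked, remove it and insert the agents in $\N_{j_k}$ at depth ${\rm dep}(j_k)+1$. An agent that is already present keeps the smaller of its two depths. By induction, $|F|\leq r_k$ before step $k$, so the probabilities sum to at most one.

If a function $f'$ depends only on the coordinates in $F$, then $(I+\G/r_k)f'=\EE[f'\circ S_{j_k}]$, where $S_{j_k}$ is the identity if nobody is picked. The function $f'\circ S_{j_k}$ depends only on the updated set. Therefore, for any $q$,
\begin{equation}\label{eq:explore}
\W_kf=\EE[f_k],\qquad f_k=f\circ S_{j_1}\circ\cdots\circ S_{j_k}.
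\end{equation}
Assumption~\ref{ass:pop} and induction give $\|f_k(x)-f_k(x')\|\leq L\max_{j\in F}q^{{\rm dep}(j)}\|x_j-x_j'\|$, with $F$ taken after step $k$. Every $S_j$ fixes $x^\star=x^\star(\theta)$, so $f_k(x^\star)=f(x^\star)$.

By \eqref{eq:chi}, $\ln(1/q_0)=c_\Delta-1$. Thus $q=q_0^\vartheta$ with $\vartheta=\ln(1/q)/(c_\Delta-1)\in(0,1]$. Let $\Psi_k=\sum_{j\in F}q_0^{{\rm dep}(j)}$ after step $k$. Then $\|f_k-f(x^\star)\|_\infty\leq LR\,\Psi_k^\vartheta$. Picking $j$ decreases $\Psi$ by at least $(1-\Delta q_0)q_0^{{\rm dep}(j)}$, and $1-\Delta q_0=1-1/c_\Delta$. Consequently,
\[
\EE\Psi_K\leq\prod_{k=1}^K\Big(1-\frac{\beta(1-1/c_\Delta)}{r_k}\Big)\leq K^{-\beta(1-1/c_\Delta)/(\Delta-1)},
\]
where we used $r_k\leq k(\Delta-1)$. Jensen's inequality gives $\EE\Psi_K^\vartheta\leq(\EE\Psi_K)^\vartheta\leq K^{-\chi}$. \qed

\subsection{Proof of Lemma~\ref{lem:taylor}}
Let $\G_\tau=\tau(P-I)$. Let ${\cal B}_r$ be the convex hull of the functions that are bounded by $1$ and depend on at most $r$ coordinates. Take one such function $f'$, depending on a set $F$. Let $E$ be the set of agents in $F$ who revise at one step, and let $\xi=|E|$. Then
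\[
\G_\tau f'=\tau\,\EE[f'\circ S_E-f'],\qquad\G f'=\tau\,\EE\sum_{j\in E}(f'\circ S_j-f').
\]
Each composition depends on at most $r\Delta$ coordinates, so both integrands lie in $2\xi\,{\cal B}_{r\Delta}$. They coincide if $\xi\leq1$. Otherwise their difference lies in $(2+2\xi){\cal B}_{r\Delta}\subseteq3\xi(\xi-1){\cal B}_{r\Delta}$. By \eqref{eq:pairs} and linearity, $\G_\tau$ and $\G$ map ${\cal B}_r$ into $2r\,{\cal B}_{r\Delta}$, and $\G_\tau-\G$ maps it into $3r^2p\,{\cal B}_{r\Delta}$.

Now let $\|f\|_\infty\leq1$. Iterating these inclusions, and using $\G_\tau^k-\G^k=\sum_{l<k}\G_\tau^l(\G_\tau-\G)\G^{k-1-l}$, gives
\[
\|\G_\tau^kf\|_\infty\leq C',\qquad\|\G^kf\|_\infty\leq C',\qquad\|\G_\tau^kf-\G^kf\|_\infty\leq C'/\tau,\qquad k\leq K+1,
\]
where $C'$ depends only on $K$ and $\Delta$. The discrete Taylor formula reads
\[
P^t=\sum_{k=0}^K\binom tkp^k\G_\tau^k+p^{K+1}\sum_{s=0}^{t-K-1}\binom{t-1-s}{K}P^s\G_\tau^{K+1}.
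\]
The binomial coefficients in the last sum add up to $\binom t{K+1}\leq t^{K+1}$, and $P$ does not increase the supremum norm. Since $\binom tkp^k\leq1$, the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:lecam}}
The schedule and the learner's internal randomness have the same joint law under both instances. Condition on them, and let $Q^0,Q^1$ be the laws of $(z_1,\ldots,z_n)$. Suppose that $\sum_t\eta_t\leq1/2$. Summing out the reports from last to first gives $\sum\sqrt{Q^0Q^1}\geq\prod_t(1-\eta_t)\geq1/2$. By Cauchy--Schwarz, $\sum\min\{Q^0,Q^1\}\geq\frac12(\sum\sqrt{Q^0Q^1})^2\geq1/8$. Every output satisfies $\|\hat\theta-\ps^0\|^2+\|\hat\theta-\ps^1\|^2\geq\|\ps^1-\ps^0\|^2/2$. The two unconditional mean squared errors therefore add up to at least $\|\ps^1-\ps^0\|^2/32$. \qed

\section{Proof of Theorem~\ref{th:iso}}
\subsection{Upper Bound}
Take $J=2\lceil\kappa\ln(1/\delta)\rceil$, so that $e^{-J/\kappa}\leq\delta^2$ and $J\geq16$. Define $h_0$ by $h_0^{2K+1}=(9\tau)^{2K}/(2KJ\delta^2)$. Then
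\[
Kh_0=(9K\tau)^{\frac{2K}{2K+1}}(2J\delta^2)^{-\frac1{2K+1}}\leq9n_\star,\qquad K\leq2K^{\frac{2K}{2K+1}}\leq2n_\star.
\]

\emph{Case $h_0\leq\tau$.} Use Lemma~\ref{lem:iso} with $h=\lceil h_0\rceil$. It gives ${\sf b}\leq\delta$ and ${\sf v}\leq J\delta^2$, so the mean squared error is at most $37\delta^2\Lambda^2$ by Lemma~\ref{lem:sa}. The number of samples is $2JKh\leq22Jn_\star\leq C\Gamma n_\star$.

\emph{Case $h_0>\tau$.} Now $K\tau\leq9n_\star$, and the learner can afford to wait. Use the single gain $u_1=1$, with
\[
h=\Big\lceil\frac{2\tau\ln(1/\delta)}{1-q}\Big\rceil,\qquad M=\Big\lceil\frac1{J\delta^2}\Big\rceil.
\]
For $t>h$, the binomial generating function gives $\EE\|x_i^t-x_i^\star\|^2\leq R^2(1-p(1-q^2))^t\leq R^2\delta^2$. The weights are nonnegative. Hence the conditional mean of $\hat g$ given the schedule has mean squared distance at most $(LR\delta)^2$ from $\bar g(\theta)$. Adding the polling variance, we may take ${\sf b}=\delta$ and ${\sf v}=\delta^2+1/M$. Lemma~\ref{lem:sa} bounds the mean squared error by $39\delta^2\Lambda^2$.

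By \eqref{eq:elem} and $q^K\leq\delta$, we have $\ln(1/\delta)/(1-q)\leq\ln(1/\delta)+K$; this is trivial if $q=0$. The number of samples is thus
\[
J(h+M)\leq\delta^{-2}+2J+2J\tau(K+\ln(1/\delta))\leq\delta^{-2}+C\Gamma n_\star.\tag*{\qed}
\]

\subsection{Lower Bound}
We use the loss \eqref{eq:quad} and exact reports, so that $\ps$ is $L/\mu$ times the mean of $\D(\ps)$. Let $m\geq\max\{8/\delta,2K+2\}$ be divisible by $4$ and by $\tau$. Every revision map below is nondecreasing and $q$-Lipschitz in the agent's own state. It is therefore a gradient step for the utility with derivative $(T_i-x_i)/\alpha$. That utility is $(1-q)/\alpha$-strongly concave and $1/\alpha$-smooth, as required in Example~\ref{ex:grad}.

\paragraph{The performative part} In each pair of instances, $3m/4$ agents ignore $\theta$. Let $ms^0$ and $ms^1$ be the sums of their equilibrium states in the two instances. We will arrange that
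\begin{equation}\label{eq:shift}
\delta R/8\leq s^1-s^0\leq\delta R/4.
\end{equation}
The other $m/4$ agents are the same in both instances. They start at $0$ and revise to ${\rm Proj}_{[0,R]}(4\epsilon(\theta-\theta^\circ))$, where $\theta^\circ=Ls^0/\mu$. Assumption~\ref{ass:sens} holds, and substitution shows that
\[
\ps^0=\theta^\circ,\qquad\ps^1=\theta^\circ+L(s^1-s^0)/\tmu.
\]
The projection is inactive here because $4\epsilon L(s^1-s^0)/\tmu\leq R\delta\mu/\tmu\leq R$. The stable models are at least $\delta\Lambda/8$ apart, so it suffices to check the hypothesis of Lemma~\ref{lem:lecam}. For this we use
\begin{equation}\label{eq:hell}
(\sqrt y-\sqrt{y'})^2\leq\min\Big\{|y-y'|,\frac{(y-y')^2}{4\min\{y,y'\}}\Big\}.
\end{equation}

\paragraph{The case $n\leq8\delta^{-2}$} Let the $3m/4$ agents be static, meaning that each always revises to its initial state. In instance $0$, put $m/4$ of them at $R$ and the rest at $0$. In instance $1$, transfer $\varrho m$ of them from $0$ to $R$, where $\varrho\in[\delta/8,\delta/4]$ and $\varrho m$ is an integer. Then \eqref{eq:shift} holds. Both points always have mass at least $1/4$, so we can take $\eta_t=\varrho^2\leq\delta^2/16$. Thus $\sum_t\eta_t\leq1/2$.

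\paragraph{The case $n\leq\bar q\,n_\star/6$} If $q>0$, set $v=\delta R$ and $\varrho=1/4$. If $q=0$, set $v=R/2$ and choose $\varrho\in[\delta/4,\delta/2]$ with $\varrho m$ an integer. In both cases, $Rq^K\leq v<Rq^{K-1}$ and $\varrho\leq1/4$.

Let $\varrho m$ agents, called movers, start at $R$. They revise by $x_i\mapsto qx_i$ in instance $0$, and by $x_i\mapsto\max\{qx_i,v\}$ in instance $1$. Then $s^1-s^0=\varrho v$, which satisfies \eqref{eq:shift}. At least $m/2$ agents remain. Make them static, and spread them identically in both instances over
\[
{\sf M}=\{v,Rq^K,Rq^{K+1},\ldots,Rq^{2K-1}\},
\]
so that each point of ${\sf M}$ has mass at least $1/(4K+4)$.

A mover with fewer than $K$ revisions has the same state in both instances. With at least $K$ revisions it lies in ${\sf M}$ in both, except possibly when $q>0$ and it has made at least $2K$ revisions. Let $\varphi m$ and $\varphi'm$ count the movers with at least $K$ and at least $2K$ revisions by time $n$. If $q=0$, set $\varphi'=0$ instead. For $t\leq n$, the positive and negative parts of $\nu_t^0-\nu_t^1$ each have mass at most $\varphi$, and the total absolute mass outside ${\sf M}$ is at most $\varphi'$. By \eqref{eq:hell}, we can take
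\[
\eta_t=(K+1)\varphi^2+\varphi'/2.
\]
Put $y=en/(K\tau)$. For $k\geq K$, an agent makes at least $k$ revisions with probability at most $\binom nkp^k\leq y^k$. By Markov's inequality, with probability at least $1/2$ both $\varphi\leq4\varrho y^K$ and $\varphi'\leq4\varrho y^{2K}$. We work on this event.

If $q>0$, then $\delta\geq q^K$ implies $qn_\star\leq(K\tau)^{2K/(2K+1)}$. Hence
\[
\sum_t\eta_t\leq n(K+2)y^{2K}\leq n(2y)^{2K}\leq(2e)^{2K}/6^{2K+1}\leq1/2.
\]
If $q=0$, then $K=1$ and $\sum_t\eta_t\leq8n\delta^2y^2\leq8e^2/6^3\leq1/2$. \qed

\section{Proof of Theorem~\ref{th:net}}
\subsection{Upper Bound}\label{app:netupper}
Fix an even $J$ with $e^{-J/\kappa}\leq K^{-2\chi}$. Take
\[
h=\lfloor\tau^a/(2KJ)\rfloor,\qquad M=Kh,\qquad u_k=\tau/(hr_k).
\]
All limits below are as $\tau\to\infty$, uniformly over instances, models and starting states. We have $h/\tau\to0$ and $A\leq(2\tau/h)^K$. Since $a>2K/(2K+1)$, it follows that $A^2/h\to0$. Lemma~\ref{lem:var} then gives ${\sf v}\to0$.

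For the bias, let $f=(g_i-g_i(x^\star(\theta)))/(LR)$, so that $\|f\|_\infty\leq1$. Let $\alpha_k=p^k\sum_tw_t\binom tk$. Lemma~\ref{lem:taylor} gives
\[
\Big\|W(P)f-\sum_{k=0}^K\alpha_k\G^kf\Big\|_\infty\leq C_{K,\Delta}\,A\Big((2Kh/\tau)^{K+1}+1/\tau\Big)\to0.
\]
The number $\alpha_k$ is the coefficient of $\zeta^k$ in $W(1+p\zeta)$. Uniformly on the complex unit disk,
\[
\frac\tau h\big((1+p\zeta)^h-1\big)\to\zeta,\qquad\frac1M\sum_{t=1}^M(1+p\zeta)^t\to1.
\]
By Cauchy's formula, each $\alpha_k$ converges to the corresponding coefficient of $\prod_{l=1}^K(1+\zeta/r_l)$. The functions $\G^kf$ are uniformly bounded, by the proof of Lemma~\ref{lem:taylor}. Hence $\|W(P)f-\W_Kf\|_\infty\to0$. Lemma~\ref{lem:wild}, \eqref{eq:mean} and $W(1)=1$ now give ${\sf b}=K^{-\chi}+o(1)$. By Lemma~\ref{lem:sa}, the mean squared error is at most $(5K^{-2\chi}+o(1))\Lambda^2$. \qed

\subsection{Lower Bound}
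We use one result on branching random walks. Attach independent exponential variables of mean one to the vertices of the complete $\Delta$-ary tree of height $H$. Let $X_H$ be the largest sum along a path from the root to a leaf. Then
\begin{equation}\label{eq:brw}
X_H/H\to c_\Delta\quad\text{in probability as }H\to\infty.
\end{equation}
This is the Hammersley--Kingman--Biggins theorem for increments with rate function $c-1-\ln c$; see \citet{biggins1977chernoff}.

We again use the loss \eqref{eq:quad}, and measure states in units of $R$. All agents start at $0$ and ignore $\theta$. An agent in state $x_i\in[0,1]$ reports $R$ with probability $1/4+x_i/2$, and reports $0$ otherwise. This kernel satisfies Assumption~\ref{ass:pop}. Fix $\eta'>0$ and a large integer $K$.

A \emph{stack of height $H$} has layers $0,\ldots,H$, each indexed by the words in $\{1,\ldots,\Delta\}^H$. For $l<H$, the agent with word $v$ in layer $l$ reads the $\Delta$ agents in layer $l+1$ whose words agree with $v$ outside position $l+1$. An agent in the bottom layer $H$ reads only itself and always revises to $1$. The degree bounds of Assumption~\ref{ass:pop} hold. The agents that influence a given agent in the top layer $0$ form a complete $\Delta$-ary tree, and nobody reads the top layer.

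\paragraph{Step 1: Wild's expansion} If $f$ is bounded and depends on one coordinate, then
\begin{equation}\label{eq:series}
e^{s\G}f=\sum_{k\geq0}\omega_k(s)\W_kf,\qquad\omega_k(s)=e^{-s}\big(1-e^{-(\Delta-1)s}\big)^k\prod_{l=1}^k\frac{r_l}{(\Delta-1)l}.
\end{equation}
Indeed, $\G\W_k=r_{k+1}(\W_{k+1}-\W_k)$ and $\omega_k'=r_k\omega_{k-1}-r_{k+1}\omega_k$, with $\omega_{-1}=0$. By \eqref{eq:explore}, $\|\W_kf\|_\infty\leq\|f\|_\infty$. The coefficients decay geometrically in $k$, locally uniformly in $s$, so we may differentiate term by term. The series solves $\partial_su=\G u$ with $u(0)=f$. Since $\G$ is a bounded operator, this proves \eqref{eq:series}.

Let $s_K=\ln K/(\Delta-1)$. Using $e^{-s_K}\geq1/K$, $(1-1/K)^K\geq1/4$ and $r_l\geq(l-1)(\Delta-1)$ for $l\geq2$, we get
\begin{equation}\label{eq:omega}
\omega_k(s_K)\geq\frac1{4\Delta K^2},\qquad0\leq k\leq K.
\end{equation}

\paragraph{Step 2: the cascade} Set
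\[
H_0=\lceil(1+\eta')\beta s_K/c_\Delta\rceil,\qquad H_1=H_0+\lceil2\log_\Delta\ln K\rceil.
\]
The cascade is a stack of height $H_1$ with $\beta_i=\beta$ for all agents. Every agent above the bottom revises to $q\min_{j\in\N_i}x_j$. Let $f^{\rm cas}(x)$ be the coordinate of a top agent, and put $\pi_k=\W_kf^{\rm cas}(0)$. By \eqref{eq:explore}, $\pi_k\geq0$. Also $\pi_0=0$.

Consider the continuous-time process with generator $\G$. An agent above the bottom becomes nonzero at its first revision after all the agents it reads have done so, and it then stays nonzero. By memorylessness, a top agent switches from $0$ to $q^{H_1}$ at a time distributed as $X_{H_1}/\beta$. For large $K$, \eqref{eq:brw} gives $\PP(X_{H_0}\leq\beta s_K)\leq1/2$. A tree of height $H_1$ contains at least $\ln^2K$ disjoint subtrees of height $H_0$. Hence $e^{s_K\G}f^{\rm cas}(0)\leq2^{-\ln^2K}$. All terms in \eqref{eq:series} are nonnegative, so \eqref{eq:omega} yields
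\begin{equation}\label{eq:tiny}
0\leq\pi_k\leq4\Delta K^2\,2^{-\ln^2K},\qquad k\leq K.
\end{equation}

\paragraph{Step 3: the counter} The counter is a stack of height $H_2=\lceil5\log_2K\rceil$ with $\beta_i=1$ for all agents. Let $\sigma_l=(q/\Delta)^{H_2-l}/(K+1)$. An agent in layer $l<H_2$ computes
\[
{\sf count}=\min\Big\{K+1,\;1+\sum_{j\in\N_i}x_j/\sigma_{l+1}\Big\}.
\]
If $l\geq1$, it revises to $\sigma_l\cdot{\sf count}$. This map is $q$-Lipschitz in the maximum norm. A top agent revises to $\psi({\sf count})$, where $\psi(K+1)=0$ and the other values of $\psi$ are chosen below. A bottom agent that has revised has state $1=\sigma_{H_2}(K+1)$, which encodes the count $K+1$. At equilibrium all counts equal $K+1$, and the top layer is at $0$.

Let $f^{\rm cnt}(x)$ be the coordinate of a top agent, and run the exploration of \S\ref{app:wild} from that agent. Let $\rho_k$ be the probability that no bottom agent is picked in the first $k$ steps. It does not depend on $\psi$. Until a bottom agent is picked, $|F|=r_l$ before step $l$, so every step picks a new vertex of the tree.

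In the composition \eqref{eq:explore}, revisions are applied in the reverse order of the picks. Thus children revise before their parents, and agents that were not picked stay at $0$. For $1\leq k\leq K$, the top count is therefore $k$ if no bottom agent was picked, and $K+1$ otherwise. This gives
\[
\W_kf^{\rm cnt}(0)=\rho_k\psi(k),\qquad1\leq k\leq K.
\]

To bound $\rho_k$, consider $\sum_{j\in F}2^{{\rm dep}(j)}$. In this stack the sum never decreases. Its expectation grows by a factor of at most $1+2\Delta/r_l$ at step $l$, and it is at least $2^{H_2}$ once a bottom agent has been picked. Since $\sum_{l\leq K}1/r_l\leq1+(1+\ln K)/(\Delta-1)$, Markov's inequality gives
\[
1-\rho_k\leq2^{-H_2}e^{2\Delta+4}K^4\leq1/2,\qquad k\leq K,
\]
for large $K$.

Set $\psi(k)=\pi_k/\rho_k$ for $1\leq k\leq K$, and interpolate linearly on $[1,K+1]$. By \eqref{eq:tiny}, the values and the Lipschitz constant of $\psi$ are at most $8\Delta K^22^{-\ln^2K}$. On the other hand, $\Delta/\sigma_1$ is bounded by a power of $K$. For large $K$, the top map therefore takes values in $[0,1]$ and is $q$-Lipschitz.

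We have arranged that $\W_kf^{\rm cnt}(0)=\W_kf^{\rm cas}(0)$ for $0\leq k\leq K$. Since $\W_k$ is a polynomial of degree exactly $k$ in $\G$,
\begin{equation}\label{eq:match}
\G^kf^{\rm cnt}(0)=\G^kf^{\rm cas}(0),\qquad0\leq k\leq K.
\end{equation}

\paragraph{Step 4: the two instances} Take $\tau\Delta^{H_2}$ copies of the cascade and $\tau\Delta^{H_1}$ copies of the counter. Each of the two kinds of top agents then makes up a fraction $1/(H_1+H_2+2)$ of the population. In instance $0$, replace the maps of the top cascade agents by the constant $0$. In instance $1$, do this for the top counter agents instead. The lower layers evolve identically in both instances. The equilibria differ only at the top of the cascades, so
\begin{equation}\label{eq:gap}
|\ps^1-\ps^0|=\frac{LR}{\mu}\cdot\frac{q^{H_1}}{2(H_1+H_2+2)}=\Lambda\,K^{-(1+\eta')\chi+o(1)}\qquad(K\to\infty).
\end{equation}

Now keep $K$ fixed, and let $\tau\to\infty$ with $n=\lfloor\tau^a\rfloor$. Let $\bar x_t^0$ and $\bar x_t^1$ be the average states in the two instances under a common schedule. Both reports have probability at least $1/4$, so \eqref{eq:hell} allows $\eta_t=(\bar x_t^0-\bar x_t^1)^2$. For $t\leq n$, Lemma~\ref{lem:taylor} with \eqref{eq:match}, and the bound \eqref{eq:popvar}, give
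\[
|\EE\bar x_t^0-\EE\bar x_t^1|={\cal O}\big((n/\tau)^{K+1}+1/\tau\big),\qquad{\rm Var}(\bar x_t^0)+{\rm Var}(\bar x_t^1)={\cal O}(1/\tau).
\]
Therefore $\EE\sum_{t\leq n}\eta_t={\cal O}(n^{2K+3}/\tau^{2K+2}+n/\tau)$. This tends to zero because $a<(2K+2)/(2K+3)$. By Markov's inequality, Lemma~\ref{lem:lecam} applies for large $\tau$. Taking $\eta'=\eta/(2\chi)$ in \eqref{eq:gap} proves part {\sf(ii)}.

The last statement of the theorem follows by applying each part with an admissible $K=a/(2-2a)+{\cal O}(1)$. \qed

\section{Proofs of the Corollaries}
\paragraph{Proof of Corollary~\ref{cor:stair}}
For the lower bound, apply Theorem~\ref{th:iso}{\sf(ii)} with $\delta=\frac12\min\{q^{K_a},\tmu/\mu\}$. The integer $K$ in \eqref{eq:nstar} is at least $K_a+1$. Hence $2K/(2K+1)>a$ and $\tau^a=o(n_\star)$.

For the upper bound, returning $\theta_0$ gives normalized error at most $\tmu/\mu\leq1$. This settles the case $K_a=0$. Otherwise, set $K=K_a$ and fix an even $J$ with $e^{-J/\kappa}\leq q^{2K}$. Use Lemma~\ref{lem:iso} with $h=\lfloor\tau^a/(2KJ)\rfloor$. Since $a>2K/(2K+1)$, we have ${\sf v}\to0$. Lemma~\ref{lem:sa} bounds the normalized error by $\sqrt5\,q^K+o(1)$. The better of the two learners gives the claim. \qed

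\paragraph{Proof of Corollary~\ref{cor:opt}}
The bias and variance bounds for one round use only that $z\mapsto\nabla\ell(\theta;z)$ is $L$-Lipschitz. They therefore also apply to $\hat V(\theta)=\sum_tw_t\ell(\theta;z_t)$. By Lemma~\ref{lem:iso} or \S\ref{app:netupper}, a round whose length is a fixed fraction of $\tau^a$ estimates $V(\theta)$ with bias at most $LR\,b_K+o(1)$ and variance $o(1)$, from any starting state.

Uniform continuity of $\ell$ and the Lipschitz bound on $\D$ give $V$ a modulus of continuity that does not depend on the population. There is thus a fixed finite subset of $\Theta$ on which the minimum of $V$ is within $LR\,b_K/2$ of $\min_\Theta V$. Run one round at each of its points, and return the point with the smallest estimate. The expected largest estimation error is at most $LR\,b_K+o(1)$. The expected excess risk is therefore at most $\frac52LR\,b_K+o(1)$. \qed

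\end{document}
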